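\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SR}{\textsc{Stable Roommates}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\GG}{\mathcal{G}}

\title{Stable Roommates with Narcissistic Single-Crossing Preferences
and Few Unacceptable Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete, narcissistic, and single-crossing roommate preferences always admit a weakly
stable matching, even with ties. Bredereck, Chen, Finnendahl, and Niedermeier proved this,
and showed that \SR{} with ties is NP-complete for narcissistic, single-peaked, and
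single-crossing preferences in which quadratically many pairs are unacceptable.
We show that \emph{one} unacceptable pair already gives NP-completeness.
We then consider the profiles that arise from a complete, narcissistic, and single-crossing
profile by making the edges of a graph~$H$ unacceptable, and we classify all graphs~$H$.
If $H$ has no induced path or cycle on four vertices, then a stable matching always exists
and can be found greedily in quadratic time.
For every other fixed graph~$H$, existence can fail without ties and is NP-complete to decide
with ties. In this setting, two unacceptable pairs are thus always harmless and three are not.
Unless $\mathrm{P}=\mathrm{NP}$, our hardness results do not extend to narcissistic preferences with the
stronger tie-sensitive single-crossing property: for these we give a polynomial-time algorithm
for every fixed number of unacceptable pairs.
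\end{abstract}

\section{Introduction}\label{sec:intro}

In \SR{}, an even number~$n$ of agents rank one another, and we look for a matching in which no
two agents would both gain by leaving their partners for each other.
Such a \emph{stable matching} need not exist~\cite{GS}.
Existence can be decided in polynomial time for strict preferences~\cite{Irving}, and it is
NP-complete to decide when ties are allowed~\cite{Ronn}.

The situation is better if the agents differ along one dimension, say their usual bedtime, and
each of them looks for a partner similar to itself. This is modeled by \emph{narcissistic}
preferences that are \emph{single-peaked} or \emph{single-crossing}.
If such preferences are complete, then some two agents are each other's best choice, and repeatedly
matching two such agents gives a stable matching~\cite{BT,BCFN}.

Completeness is easily lost, because two agents may be barred from sharing a room for a reason
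unrelated to their preferences. We call an unacceptable pair a \emph{veto}.
We ask how many vetoes, and which patterns of vetoes, these positive results can tolerate.

\paragraph{Related work.}
The greedy procedure above is due to Bartholdi and Trick~\cite{BT}, for complete, narcissistic, and
single-peaked preferences without ties.
The work closest to ours is by Bredereck, Chen, Finnendahl, and Niedermeier~\cite{BCFN}.
They extended the procedure to ties and to single-crossing preferences, with running time~$O(n^2)$.
They also proved NP-completeness for incomplete preferences with ties that are narcissistic,
single-peaked, and single-crossing, even in the stronger \emph{tie-sensitive} sense.
Most agents in their reduction accept at most three others, so it uses $\Theta(n^2)$ vetoes.
They proposed to study the complexity in terms of the degree of incompleteness, and asked which
structures guarantee two agents that are each other's best choice.
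We address both questions in terms of the graph formed by the vetoes.

For unrestricted preferences, Abeledo and Isaak~\cite{AI} showed that an acceptability graph
guarantees a stable matching exactly if it is bipartite.
Cseh and Heeger~\cite{CH} showed that deciding the existence of a \emph{perfect} weakly stable
matching is NP-complete in a complete bipartite graph with one edge missing. Their result does not
concern single-peaked or single-crossing preferences.
If all preferences are induced by one global ranking of the pairs, then a stable matching exists
whatever the vetoes are~\cite{ALMO}.
Thraves Caro and Tomasi~\cite{TT} recently characterized the strict, narcissistic, and single-peaked
profiles that have such a ranking.

\paragraph{Paper structure and our contributions.}
In Section~\ref{sec:prelim} we fix the terminology. We call a profile \emph{completable} if it arises
from a complete, narcissistic, and single-crossing profile by introducing vetoes.
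Completable profiles are narcissistic, single-peaked, and single-crossing.

In Section~\ref{sec:tp} we show that the greedy procedure succeeds on every completable profile whose
veto graph is \emph{trivially perfect}, that is, has no induced path~$P_4$ and no induced cycle~$C_4$
on four vertices. The number of vetoes may be arbitrary. For example, each agent may be in one veto, or
members of the same team may be kept apart, or nobody may room with a direct or indirect superior
in a tree-shaped hierarchy.

Section~\ref{sec:hard} contains our main result, which shows that this is best possible.
For \emph{every} fixed veto graph that is not trivially perfect, \SR{} with ties is NP-complete for
completable profiles. For the larger class of all narcissistic, single-peaked, and single-crossing profiles, as
defined in~\cite{BCFN}, a single veto suffices. Both results also exclude running time $2^{o(n)}$ under the
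Exponential Time Hypothesis (ETH).

In Section~\ref{sec:ts} we solve narcissistic and tie-sensitive single-crossing instances with $k$~vetoes
in $O(n^{2k+4})$ time. The two single-crossing notions of~\cite{BCFN} lead to the same complexity with no
vetoes and with arbitrary vetoes. Unless $\mathrm{P}=\mathrm{NP}$, they differ for every fixed $k\ge 1$.
Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{\SR{} with ties, by veto graph. The abbreviations ``nar'', ``sp'', and ``sc'' stand for
narcissistic, single-peaked, and single-crossing. An entry ``always'' says that a stable matching exists and can
be found in $O(n^2)$ time. Boldface entries are new.}\label{tab}
\smallskip
\small
\begin{tabular}{llll}
\toprule
veto graph & nar, sp, sc & completable & nar, tie-sensitive sc\\
\midrule
no edges & always~\cite{BCFN} & always~\cite{BCFN} & always~\cite{BCFN}\\
fixed, nonempty, trivially perfect & \textbf{NP-c} [T.~\ref{thm:hard}] &
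 \textbf{always} [T.~\ref{thm:tp}] & \textbf{P} [T.~\ref{thm:ts}]\\
fixed, not trivially perfect & \textbf{NP-c} [T.~\ref{thm:hard}] &
 \textbf{NP-c} [T.~\ref{thm:hard}] & \textbf{P} [T.~\ref{thm:ts}]\\
unrestricted & NP-c~\cite{BCFN} & \textbf{NP-c} [T.~\ref{thm:hard}] & NP-c~\cite{BCFN}\\
\bottomrule
\end{tabular}
\end{table}

\section{Basic concepts and observations}\label{sec:prelim}

Apart from veto graphs and completability, the definitions in this section are those of~\cite{BCFN}.

\subsection{Profiles, vetoes, and stable matchings}

A \emph{profile} on a finite agent set~$V$ gives each agent~$x$ a weak order~$\succeq_x$ on a set
$V(x)\subseteq V$ of \emph{acceptable} agents. Here $x\in V(x)$, and $y\in V(x)$ if and only if $x\in V(y)$.
We write $\succ_x$ for strict preference, and ``prefers'' always means ``strictly prefers''.
A \emph{first choice} of~$x$ is a best agent of $V(x)\setminus\{x\}$.

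A pair of distinct agents that are not acceptable to each other is a \emph{veto}.
A profile without vetoes is \emph{complete}. To \emph{introduce} the veto~$\{x,y\}$ means to delete $x$ from
the order of~$y$ and $y$ from the order of~$x$.
The \emph{veto graph} has the vetoes as its edges and the agents that lie in some veto as its vertices.
We consider it up to isomorphism, so a profile with a given veto graph may have any number of further agents.

A \emph{matching}~$M$ is a set of disjoint acceptable pairs of distinct agents, and $M(x)$ is the partner of~$x$.
An acceptable pair \emph{blocks}~$M$ if each of its two agents is unmatched or prefers the other to its partner.
A matching is (weakly) \emph{stable} if no pair blocks it.
\SR{} asks whether a given profile with an even number~$n$ of agents has a stable matching.
The problem is clearly in NP. Auxiliary profiles in our proofs may have an odd number of agents.

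\subsection{Structural properties}

A profile is \emph{narcissistic} if each agent prefers itself to all other acceptable agents.

\begin{definition}
Let $<$ be a linear order on~$V$. With respect to~$<$, a profile is
\begin{itemize}
\item \emph{single-peaked} if there is no agent~$x$ with $a\succ_x b$ and $c\succ_x b$ for some $a<b<c$ in $V(x)$;
\item \emph{single-crossing} if each weak order can be refined to a linear order on the same set so that,
for all distinct $a$ and~$b$, the agents that prefer $a$ to~$b$ all precede, or all follow, the agents that
prefer $b$ to~$a$;
\item \emph{tie-sensitive single-crossing} if, for all distinct $a$ and~$b$, the agents that prefer $a$ to~$b$,
those that tie $a$ and~$b$, and those that prefer $b$ to~$a$ appear in this sequence or in the reverse one.
\end{itemize}
A profile has one of these properties if it has it with respect to some order.
Different properties may use different orders.
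\end{definition}

\begin{definition}
A \emph{base profile} is a complete, narcissistic, and single-crossing profile, possibly with ties.
A profile is \emph{completable} if it arises from a base profile by introducing vetoes.
\end{definition}

\subsection{Two observations}

\begin{lemma}\label{lem:AB}
A complete narcissistic profile without ties is single-crossing with respect to~$<$ if and only if the
following two conditions hold.
\begin{enumerate}
\item[(A)] If $y$ lies strictly between $x$ and~$w$, then $y\succ_x w$.
\item[(B)] If $a<x<y<b$ and $b\succ_x a$, then $b\succ_y a$.
\end{enumerate}
Condition~(A) also holds for complete narcissistic profiles with ties that are tie-sensitive single-crossing
with respect to~$<$.
\end{lemma}

\begin{proof}
Let $a<b$. Agent~$a$ prefers $a$ to~$b$, and agent~$b$ prefers $b$ to~$a$. Without ties, the single-crossing
condition for this pair therefore says that the agents that prefer~$a$ form a prefix of the order. Equivalently,
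all agents left of~$a$ prefer~$a$, all agents right of~$b$ prefer~$b$, and (B) holds for $a$ and~$b$.
Taken over all pairs, the first two requirements are~(A). They follow in the same way from tie-sensitive
single-crossingness.
\end{proof}

By~(A), a base profile is single-peaked with respect to its single-crossing order, as was shown in~\cite{BCFN}.
Introducing vetoes and deleting agents preserve all properties from the first definition, as well as narcissism
and completability. In particular, completable profiles are narcissistic, single-peaked, and single-crossing.

The second observation goes back to Wolk~\cite{Wolk}.

\begin{lemma}\label{lem:wolk}
A connected trivially perfect graph has a vertex that is adjacent to all other vertices.
\end{lemma}

\begin{proof}
Let $z$ have maximum degree. If $z$ is not adjacent to all other vertices, then there is an induced path $z,y,w$.
The degree of~$y$ does not exceed that of~$z$, so $z$ has a neighbor $u\ne y$ that is not adjacent to~$y$.
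Then $u,z,y,w$ induce a $P_4$ or a~$C_4$.
\end{proof}

\section{Trivially perfect veto graphs}\label{sec:tp}

In this section we show that the condition behind the procedure of Bartholdi and Trick survives every trivially
perfect set of vetoes.

\begin{proposition}\label{prop:mutual}
Let $\PP$ be a completable profile with a trivially perfect veto graph. If some two distinct agents are acceptable to
each other, then some two agents are first choices of each other.
\end{proposition}

\begin{proof}
Break the ties of the base profile so that it stays single-crossing. A first choice after breaking ties is a
first choice before, so we may assume that there are no ties and that (A) and~(B) hold for the base profile.

Take a counterexample with as few agents as possible, and write $f(x)$ for the first choice of~$x$.
Iterating~$f$ from an agent in an acceptable pair leads into a cycle, which has length at least three.
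The agents on this cycle form a counterexample themselves. Hence $f$ is a cyclic permutation of all agents.
We name them $1<\dots<m$ along the single-crossing order, where $m\ge 3$. By~(A),
\begin{equation}\label{eq:skip}
\text{if $y$ lies strictly between $x$ and $f(x)$, then $\{x,y\}$ is a veto.}
\end{equation}
Consider the graph on all $m$ agents whose edges are the vetoes. Let $K$ be the vertex set of the connected
component that contains agent~$2$.

\paragraph{The component contains $2,\dots,m-1$.}
Let $j$ be maximal with $\{2,\dots,j\}\subseteq K$, and suppose that $j\le m-2$. Then $j+1\notin K$.
Let $L=\{1,\dots,j\}$.

Consider an agent $x\in L$ with $f(x)\notin L$. Then $x\in K$: this is clear for $x\ge2$, and for $x=1$ it follows
from~\eqref{eq:skip} with $y=2$. So $\{x,j+1\}$ is not a veto, and \eqref{eq:skip} gives $f(x)=j+1$.
Since $f$ is injective, the cycle leaves~$L$ exactly once. It therefore also enters~$L$ exactly once, say from
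the agent $w>j$. By~\eqref{eq:skip}, either $w=j+1$ or $\{w,j+1\}$ is a veto. In both cases $w\notin K$.
So $\{w,j\}$ is not a veto, and \eqref{eq:skip} gives $f(w)=j$.

Thus the cycle enters~$L$ at~$j$, visits all of~$L$, and continues to $j+1$. Delete all agents right of~$j+1$.
The agents of~$L$ keep their first choices. The first choice of $j+1$ is now~$j$, by~(A) and because $\{j,j+1\}$ is not a veto.
So the first choices form one cycle of length $j+1\ge3$. This is a smaller counterexample, a contradiction.

\paragraph{Using a vertex adjacent to the whole component.}
By Lemma~\ref{lem:wolk}, some agent $z\in K$ forms a veto with every other agent of~$K$.
The two neighbors of~$z$ on the cycle are distinct and acceptable to~$z$, so they lie outside~$K$.
Hence they are $1$ and~$m$, and $K=\{2,\dots,m-1\}$.
Reversing the order if necessary, we may assume that $f(1)=z$ and $f(z)=m$.
Since $\{1,2\}$ is not a veto, \eqref{eq:skip} gives $z=2$. In particular, $m\succ_2 1$.

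Let $q$ be the agent with $f(q)=1$. We have $q\neq2$ because $f(2)=m$. We have $q\ne m$ by~\eqref{eq:skip}, because
$\{2,m\}$ is not a veto. So $2<q<m$, and (B) gives $m\succ_q 1$. But $m$ is acceptable to~$q$, since $q\in K$ and
$m\notin K$. This contradicts $f(q)=1$.
\end{proof}

\begin{theorem}\label{thm:tp}
Every completable profile with $n$ agents and a trivially perfect veto graph has a stable matching, and one can be found
in $O(n^2)$ time. Without ties, the stable matching is unique.
\end{theorem}

\begin{proof}
As long as two remaining agents are acceptable to each other, match two agents that are first choices of each other
among the remaining agents, and delete them. Deleting agents preserves the assumptions, so
Proposition~\ref{prop:mutual} supplies such agents in every step.
For each acceptable pair, there is a step at whose start both its agents remain and in which one of them is matched.
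That agent gets a partner at least as good as the other agent, so the pair does not block.
Without ties, two mutual first choices are partners in every stable matching, and uniqueness follows by induction.

For the running time we use the bookkeeping of~\cite{BCFN}. Each agent counts the remaining agents in each of its
indifference classes, and it keeps a pointer to the best class that contains a remaining agent other than itself.
When the pointer reaches a class, the agent marks the members of that class. A pair enters a queue once each of its agents
has marked the other. The queued pairs of two remaining agents are exactly the mutual first choices, and other
pairs are discarded when they are taken from the queue. Each ordered pair causes at most one mark, and each deletion changes
at most $n$ counters. Neither the base profile nor its order needs to be known.
\end{proof}

\section{Hardness for fixed veto graphs}\label{sec:hard}

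A constant number of vetoes cannot encode a formula, so the formula has to be encoded in a complete profile.
Such a profile always has a stable matching. We first show that it is nevertheless hard to decide whether some stable
matching leaves out a given agent. We then use the vetoes to force that agent into a gadget of constant size.

\begin{proposition}\label{prop:core}
Given a 3-CNF formula~$\varphi$ with $m$ clauses, one can construct in polynomial time a base profile~$\QQ$ with an odd
number $O(m)$ of agents, together with a single-crossing order, such that $\varphi$ is satisfiable if and only if some stable
matching of~$\QQ$ leaves the last agent~$z$ of the order unmatched.
\end{proposition}

\begin{proof}
Let $C_1,\dots,C_m$ be the clauses, and let $C_c$ have $s_c\ge1$ literals. We may assume that no clause contains a variable twice.
By duplicating the clauses, we may also assume that every variable occurs at least twice. Let $D=s_1+\dots+s_m$.

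\paragraph{Main idea.}
If $z$ is unmatched, then every other agent needs a partner at least as good as~$z$. This lets us restrict the
possible pairs without using vetoes. Each variable will supply one agent per occurrence to a pool of slots, and it can do
so in two ways. A counting argument on the slots tests the clauses.

\paragraph{The agents.}
For each clause~$C_c$ we create $s_c$ \emph{slots}. One of them has \emph{level} $2c-1$, and the others have level~$2c$.
For each variable~$v$ with $d$ occurrences we create a \emph{block} of $3d$ agents, ordered as
\[
p_1<e_1<q_1<p_2<e_2<q_2<\dots<p_d<e_d<q_d .
\]
We omit $v$ from the notation. The agents~$e_i$ are \emph{fillers}. The agents $p_i$ and~$q_i$ are \emph{value agents},
where $p_i$ stands for ``$v$ is true'' and $q_i$ for ``$v$ is false''.
If the $i$th occurrence of~$v$ is in~$C_c$, then $p_i$ and $q_i$ \emph{belong} to~$C_c$. The one whose truth value
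satisfies this occurrence has level $2c-1$, and the other has level~$2c$. We write $\ell(x)$ for the level of~$x$.

The order~$<$ starts with the slots, by nondecreasing level. The blocks follow one after another, and a final
agent~$z$ comes last. There are $4D+1$ agents, and we identify them with their positions in the order.

\paragraph{The preferences.}
Let $x$ be a value agent. If $x$ is the first or last agent of its block, let $N(x)$ consist of all other agents of the block.
Otherwise, let $N(x)$ consist of the agents of the block at distance one or two from~$x$.
Each agent ranks itself first. It ranks the other agents as follows, where parentheses enclose a tie:
\begin{align*}
\text{slot } s\colon\quad & (\text{agents right of } s)\succ(\text{agents left of } s),\\
\text{filler, or } z\colon\quad & (\text{non-slots})\succ(\text{slots}),\\
\text{value agent } x\colon\quad & (N(x))\succ(\text{other non-slots, slots of level}\ge\ell(x))
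 \succ(\text{slots of level}<\ell(x)).
\end{align*}
Call two value agents $x,y$ \emph{linked} if $y\in N(x)$ and $x\in N(y)$.
The pairs of value agents of a block at distance at most two are $\{p_i,q_i\}$ and $\{q_i,p_{i+1}\}$.
The only other linked pair in the block is $\{p_1,q_d\}$.
So the linked pairs of a block form the cycle $p_1,q_1,\dots,p_d,q_d$ of length~$2d$.

\paragraph{Single-crossingness.}
For this paragraph, regard each slot and the agent~$z$ as a block of size one. Let each agent rank its own block first, by
increasing distance, with the right one of two equidistant agents ahead of the left one. Next come the agents right of its block
in increasing order, and then the agents left of its block in decreasing order.
These linear orders refine the weak orders above, and they satisfy~(A).

For~(B), let $a<x<y<b$ and suppose that $a\succ_y b$. Then $a$ lies in the block of~$y$, and hence so does~$x$.
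If $b$ lies outside this block, then $a\succ_x b$. Otherwise $y-a<b-y$, which gives $x-a<b-x$ and again $a\succ_x b$.
By Lemma~\ref{lem:AB}, $\QQ$ is a base profile.

\paragraph{Correctness.}
Take a satisfying assignment, and call a value agent \emph{selected} if it agrees with the assignment.
Match each filler~$e_i$ with the one of $p_i,q_i$ that is not selected.
Exactly $s_c$ selected agents belong to~$C_c$, and at least one of them has level $2c-1$. Match this agent with the slot of level
$2c-1$, and match the others with the slots of level~$2c$. Only $z$ stays unmatched.

All slots, fillers, and unselected value agents get a first choice, so they are in no blocking pair.
A selected agent~$x$ prefers only the agents of~$N(x)$ to its partner. Since $z\notin N(x)$ and no two selected agents are linked,
the matching is stable.

Conversely, let $M$ be stable and leave $z$ unmatched. The profile is complete, so every agent $x\neq z$ is matched and has
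$M(x)\succeq_x z$. Two slots cannot be partners, because the right one would prefer~$z$. A filler also prefers~$z$ to every slot.
So each slot~$s$ is matched with a value agent~$x$, and $s\succeq_x z$ means that $\ell(x)\le\ell(s)$.
Call these $D$ value agents \emph{selected}.

Two linked selected agents would block~$M$. Hence, in the block of a variable with $d$ occurrences, the selected agents form an
independent set in a cycle of length~$2d$, and there are at most~$d$ of them. These bounds add up to~$D$, so all of them are attained.
Thus each block selects exactly the agents~$p_i$ or exactly the agents~$q_i$. This defines an assignment, and exactly $s_c$ selected
agents belong to~$C_c$.

Fix a clause~$C_c$. There are $s_1+\dots+s_{c-1}+1$ slots of level at most $2c-1$, and their partners have level at most $2c-1$.
Only $s_1+\dots+s_{c-1}$ selected agents have level at most $2c-2$. So some selected agent has level $2c-1$, which means that
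the assignment satisfies~$C_c$.
\end{proof}

Next we describe the gadgets. They force a pair by means of an odd preference cycle. This is a standard device
(see Tan~\cite{Tan} and the selector agents of~\cite{BCFN}); the point here is that it can be realized with one, three, or four vetoes while
keeping the structure. In the following table each row lists a strict order from best to worst.
\[
\begin{array}{r|cccccc}
\multicolumn{7}{c}{\GG_1}\\[2pt]
0&0&1&2&3&4&5\\
1&1&0&2&3&4&5\\
2&2&3&1&4&5&0\\
4&4&2&1&5&0\\
3&3&5&2&1&0\\
5&5&4&3&2&1&0
\end{array}
\qquad\qquad
\begin{array}{r|cccccccc}
\multicolumn{9}{c}{\mathcal{B}}\\[2pt]
0&0&1&2&3&4&5&6&7\\
1&1&0&2&3&4&5&6&7\\
2&2&3&1&4&5&6&7&0\\
3&3&4&5&2&1&6&7&0\\
4&4&5&3&2&1&6&7&0\\
5&5&4&6&7&3&2&1&0\\
6&6&5&4&7&3&2&1&0\\
7&7&6&5&4&3&2&1&0
\end{array}
\]
Both profiles are narcissistic and single-peaked with respect to the numerical order.
Both are single-crossing with respect to the order of the rows: once a larger number is ahead of a smaller one, it is ahead in all later
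rows that contain both. Note that agents $3$ and~$4$ are swapped in the row order of~$\GG_1$.

The only veto of~$\GG_1$ is $\{3,4\}$. The profile~$\mathcal{B}$ is a base profile.
Let $\GG_3$ arise from~$\mathcal B$ by introducing the vetoes $\{3,4\}$, $\{4,5\}$, and $\{5,6\}$, and let $\GG_4$ have the additional veto
$\{3,6\}$. The veto graphs of $\GG_1$, $\GG_3$, and~$\GG_4$ are a single edge, $P_4$, and~$C_4$.

\begin{lemma}\label{lem:gadget}
Each of $\GG_1$, $\GG_3$, and $\GG_4$ has a stable matching that matches all agents. After agent~$0$ is deleted, none of them has a stable matching.
\end{lemma}

\begin{proof}
In~$\GG_1$, take $\{0,1\},\{2,3\},\{4,5\}$. Only $3$ and~$4$ miss their first choices, and they form a veto.
In $\GG_3$ and~$\GG_4$, take $\{0,1\},\{2,3\},\{4,6\},\{5,7\}$. Only $3$, $4$, and~$7$ miss their first choices.
The pair $\{3,4\}$ is a veto, and $7$ prefers its partner to both $3$ and~$4$. So these matchings are stable.

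Now delete agent~$0$ and suppose that $M$ is stable. If $y$ is the first choice of~$x$, then $y$ is matched and $M(y)\succeq_y x$.
In all three profiles, $2$ is the first choice of~$1$, and $3$ is that of~$2$. Hence $M(2)\in\{3,1\}$ and $M(3)\in\{5,2\}$.
In particular, $M(4)\neq2$.

In~$\GG_1$, the first choices of $3$ and~$5$ give $M(5)\in\{4,3\}$ and $M(4)\in\{1,5\}$.
If $M(4)=1$, then $M(5)=3$, and no partner is left for~$2$.
If $M(4)=5$, then $M(3)=2$, so $1$ is unmatched and $\{1,4\}$ blocks.

In $\GG_3$ and~$\GG_4$, the first choices of $3$, $5$, $7$, and~$6$ give
\[
M(5)\in\{7,3\},\quad M(7)\in\{6,5\},\quad M(6)\in\{4,7\},\quad M(4)\in\{1,6\}.
\]
If $M(4)=1$, then $M(6)=7$ and $M(5)=3$, and no partner is left for~$2$.
If $M(4)=6$, then $M(7)=5$ and $M(3)=2$, so $1$ is unmatched and $\{1,4\}$ blocks.
\end{proof}

We can now prove the main result. As in the reduction of Cseh and Heeger~\cite{CH}, one agent with a poor partner imposes a bound on the
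partners of many others.

\begin{theorem}\label{thm:hard}
Let $H$ be a fixed graph with at least one edge and no isolated vertices.
\begin{enumerate}
\item[(1)] \SR{} with ties is NP-complete for narcissistic, single-peaked, and single-crossing profiles with veto graph~$H$.
In particular, it is NP-complete for such profiles with exactly one veto.
\item[(2)] If $H$ is not trivially perfect, then \SR{} with ties is NP-complete for completable profiles with veto graph~$H$.
\end{enumerate}
In both cases, there is no $2^{o(n)}$-time algorithm unless the ETH fails, and the class of profiles contains an instance without ties
that has no stable matching.
\end{theorem}

\begin{proof}
For~(1), let $\GG=\GG_1$. For~(2), choose $\GG\in\{\GG_3,\GG_4\}$ so that its veto graph is an induced subgraph of~$H$.
Let $0,\dots,r$ be the agents of~$\GG$, and let $R=\{1,\dots,r\}$. We first treat the case that $H$ is the veto graph of~$\GG$.

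\paragraph{Attaching the gadget.}
Given a 3-CNF formula, take the profile~$\QQ$ of Proposition~\ref{prop:core} on a separate agent set $W\cup\{z\}$, where $z\notin W$.
Identify $z$ with agent~$0$ of~$\GG$, and order the agents as $W<z<1<\dots<r$. Define a profile~$\PP$ as follows.
\begin{itemize}
\item Each agent of $W\cup\{z\}$ takes its order from~$\QQ$ and appends $1\succ\dots\succ r$.
\item Each agent of~$R$ takes its order from~$\GG$ and appends the agents of~$W$ in decreasing order.
\end{itemize}
Restricted to $W\cup\{z\}$, this profile is~$\QQ$. Restricted to $\{z\}\cup R$, it is~$\GG$.
It has an even number of agents, and its vetoes are those of~$\GG$.

\paragraph{Single-peakedness and single-crossingness.}
Each agent appends a set of agents that lies entirely on one side of the agents it already ranks, and it lists them from near to far.
So $\PP$ is narcissistic and single-peaked with respect to~$<$.

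For single-crossingness, break the ties of~$\QQ$ as in Proposition~\ref{prop:core}, and let the row order of~$\GG$ follow the order of~$W$.
There are three kinds of pairs.
\begin{itemize}
\item A pair within $W\cup\{z\}$ is ranked by all agents of~$R$ in decreasing order, as it is by~$z$. So it is still single-crossing.
\item A pair within $\{z\}\cup R$ is ranked by all agents of~$W$ in increasing order, as it is by~$z$. So it is still single-crossing.
\item For $w\in W$ and $g\in R$, the agents of $W\cup\{z\}$ prefer~$w$, and the agents of~$R$ prefer~$g$.
\end{itemize}
Thus $\PP$ is single-crossing. The same argument with $\mathcal B$ in place of~$\GG$ yields a base profile, so $\PP$ is completable in case~(2).

\paragraph{Correctness.}
We show that $\PP$ has a stable matching if and only if some stable matching of~$\QQ$ leaves $z$ unmatched.

Given such a matching~$M$ of~$\QQ$, every $w\in W$ is matched and has $M(w)\succeq_w z$. Add the stable matching of~$\GG$ from
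Lemma~\ref{lem:gadget}. No pair within~$W$ or within $\{z\}\cup R$ blocks, and no agent of~$W$ prefers an agent of $\{z\}\cup R$ to its partner.
So the union is stable.

Conversely, let $M$ be stable in~$\PP$, and let $M'$ consist of its pairs within~$R$. By Lemma~\ref{lem:gadget}, some pair
$\{g,h\}\subseteq R$ blocks~$M'$. Suppose that $z$ has no partner in~$R$. Then an agent of~$R$ that is unmatched in~$M'$ is, in~$M$, unmatched or
matched with an agent of~$W$. It ranks $W$ last, so $\{g,h\}$ also blocks~$M$, a contradiction.
Hence $M(z)\in R$, and $z$ prefers every agent of~$W$ to its partner. Therefore every $w\in W$ is matched and has $M(w)\succeq_w z$, which
implies $M(w)\in W$. The pairs of~$M$ within~$W$ thus form a stable matching of~$\QQ$ that leaves $z$ unmatched.

\paragraph{An instance without ties.}
Take $\GG$ alone and move agent~$0$ to the end of the order of agent~$1$; in case~(2), do the same in~$\mathcal B$.
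The single-peaked and single-crossing orders remain valid. Now all agents of~$R$ rank agent~$0$ last.
For any matching, a pair within~$R$ that blocks its restriction to~$R$ therefore blocks the matching itself.
By Lemma~\ref{lem:gadget}, there is no stable matching.

\paragraph{Larger veto graphs.}
In each profile constructed so far, the last agent of the single-crossing order ranks all agents in decreasing order.
Identify the veto graph of~$\GG$ with an induced subgraph of~$H$. For each remaining vertex~$h$ of~$H$ in turn, add two agents $h<h'$ at the right
end of both the single-peaked and the single-crossing order. All earlier agents append $h\succ h'$.
Agent~$h$ starts with $h\succ h'$, agent~$h'$ starts with $h'\succ h$, and both continue with the earlier agents in decreasing order.

This preserves narcissism and single-peakedness. It also preserves single-crossingness. Indeed, on two earlier agents, $h$ and~$h'$ agree with the
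previously last agent. Exactly $h$ and~$h'$ prefer a new agent to an earlier one, and only $h'$ prefers $h'$ to~$h$.
In case~(2), we apply the same step to the base profile.

Finally, introduce the missing edges of~$H$ as vetoes. Each of them contains one of the added agents~$h$.
The agents $h$ and~$h'$ remain the unique first choices of each other. So they are partners in every stable matching, and as partners they lie in
no blocking pair. Hence the existence of a stable matching is unaffected, and no ties have been added.

For fixed~$H$, the reduction has $O(m)$ agents. Under the ETH, 3-SAT has no $2^{o(m)}$-time algorithm, where $m$ is the number of
clauses~\cite{IPZ}. This gives the bound on the running time.
\end{proof}

A graph with at most two edges is trivially perfect, and $P_4$ has three edges. For completable profiles, Theorems \ref{thm:tp}
and~\ref{thm:hard} therefore place the threshold exactly between two and three vetoes.
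The hard instances with one veto escape Theorem~\ref{thm:tp} narrowly: their single-peaked and single-crossing orders differ only by
swapping the two agents of the veto.

\section{Tie-sensitive single-crossing preferences}\label{sec:ts}

The hardness result of~\cite{BCFN} holds for tie-sensitive single-crossing preferences, whereas ours uses long ties on one side of an agent.
We show that this difference is necessary unless $\mathrm P=\mathrm{NP}$.
The following dynamic program is similar to the one for independent sets in max point-tolerance graphs~\cite{MPT}.

\begin{lemma}\label{lem:dp}
Given a complete, narcissistic, and tie-sensitive single-crossing profile with $m$ agents and a set~$A$ of pairs, one can decide in $O(m^4)$ time
whether some stable matching $M\subseteq A$ matches all agents.
\end{lemma}

\begin{proof}
Condition~(A) of Lemma~\ref{lem:AB} holds. So a least preferred agent of any agent is an end of the single-crossing order, and the preferences of this end
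give the order. Name the agents $1<\dots<m$ accordingly.

For $x\ne y$, let $I(x,y)=\{w\mid w\succ_x y\}$. By~(A), this is an interval that contains~$x$ and all agents strictly between $x$ and~$y$, but not~$y$.
Given a matching~$M$, write $I_x=I(x,M(x))$. Two distinct matched agents $x,y$ block exactly if $y\in I_x$ and $x\in I_y$.

For $0\le i<j\le m+1$, call the open interval $(i,j)$ \emph{good} if all its agents can be matched among themselves by pairs from~$A$ so that no two of them
block and $I_x\subseteq(i,j)$ for all $x\in(i,j)$. Empty intervals are good, and we must decide whether $(0,m+1)$ is good.
We claim that a nonempty interval $(i,j)$ is good if and only if there is a pair $\{a,b\}\in A$ with $i<a<b<j$ such that
\[
I(a,b)\cup I(b,a)\subseteq(i,j)\quad\text{and}\quad (i,a),\ (a,b),\ (b,j)\text{ are good.}
\]
This recurrence can be evaluated in $O(m^4)$ time.

Given such a pair, add it to the matchings of the three subintervals. A blocking pair would contain an agent $x\notin\{a,b\}$. Its other agent would lie
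in~$I_x$ and hence in the same subinterval as~$x$, which is impossible.

Conversely, let $M$ show that $(i,j)$ is good. No two pairs $\{a,c\},\{b,d\}\in M$ satisfy $a<b<c<d$, because $\{b,c\}$ would block.
So the pairs of~$M$ do not cross. Let $a_1<b_1<\dots<a_t<b_t$ be the agents of the outermost pairs $\{a_s,b_s\}$.
Every other agent~$x$ of $(i,j)$ lies in some interval $(a_s,b_s)$ and thus in both $I_{a_s}$ and~$I_{b_s}$. Since no pair blocks, $I_x\subseteq(a_s,b_s)$.
So each interval $(a_s,b_s)$ is good.

Choose the smallest~$s$ such that no $y\in(b_s,j)$ has $b_s\in I_y$; the index~$t$ has this property. Then $(b_s,j)$ is good.
To see that $(i,a_s)$ is good, suppose that $a_s\in I_x$ for some $x\in(i,a_s)$. Inner agents are confined as shown above, and $b_u\notin I_{a_u}$ for all~$u$.
So $x=b_u$ for some $u<s$. By the choice of~$s$, some $y\in(b_u,j)$ has $b_u\in I_y$. By the symmetric argument, $y$ is one of $a_{u+1},\dots,a_t$.
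The pair $\{x,y\}$ does not block, so $y\notin I_x$. Hence $y>a_s$, and therefore $y>b_s$. But then $b_s\in I_y$, contrary to the choice of~$s$.
Thus $\{a_s,b_s\}$ is the required pair.
\end{proof}

\begin{theorem}\label{thm:ts}
For narcissistic and tie-sensitive single-crossing profiles with $n$ agents and $k$ vetoes, \SR{} can be solved in $O(n^{2k+4})$ time.
\end{theorem}

\begin{proof}
Let $U$ be the set of the at most $2k$ agents that lie in a veto. A stable matching matches every agent outside~$U$. Otherwise, as $n$ is even,
a second agent would be unmatched, and the two would block.

Enumerate the at most $n^{2k}$ matchings~$M_0$ in which every pair meets~$U$. Let $X$ be the set of agents outside~$U$ that $M_0$ leaves unmatched.
Discard $M_0$ if it is blocked by two agents outside~$X$. Otherwise, let $A$ contain each pair $\{a,b\}\subseteq X$ such that, under $M_0\cup\{\{a,b\}\}$,
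neither $a$ nor~$b$ forms a blocking pair with an agent outside~$X$. This set can be computed in $O(n^3)$ time.

For a matching~$M$ within~$X$, the union $M_0\cup M$ is stable if and only if $M$ matches all of~$X$, is contained in~$A$, and is stable in the profile
restricted to~$X$. The restricted profile is complete, so Lemma~\ref{lem:dp} applies.
\end{proof}

\section{Conclusion}

We determined which veto graphs preserve the guarantee of a stable matching for complete, narcissistic, and single-crossing preferences.
They are exactly the trivially perfect graphs, and with ties every other fixed graph leads to NP-completeness.
If the incomplete profile is only required to be narcissistic, single-peaked, and single-crossing itself, then one veto is enough for NP-completeness.

Three questions remain. First, is \SR{} for narcissistic and tie-sensitive single-crossing preferences fixed-parameter tractable in the number of vetoes?
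Theorem~\ref{thm:ts} only places it in XP.
Second, does Theorem~\ref{thm:hard} hold for ties of bounded length?
Third, our classification allows any number of agents that lie in no veto. If the whole acceptability graph is prescribed, then further graphs guarantee
a stable matching, for instance all bipartite ones. Which acceptability graphs do so for all completable profiles?

\end{document}
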